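# Sharp and Gap-Free Error Bounds for the Randomized Singular Value Decomposition of Third-Order Oriented Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized oriented singular value decomposition (RO-SVD) of Ding, Wei and Xie compresses the third mode of a tensor by a randomized SVD and then truncates each transformed slice. We show that the expected error bound stated for it fails by an unbounded factor when leading mode-3 singular values are close, and we replace it by two results. For the unchanged algorithm, we prove a bound in which the errors of the two stages add in squares. The least relative gap $\gamma$ enters through a factor of at most $(1+2/\gamma)^{1/(2q+1)}$, where $q$ is the number of power iterations, and this dependence is sharp. For a variant that selects a different basis inside the same sketch, we prove a stronger form of the original bound, up to a factor $1+\varepsilon$, with no gap assumption. The variant is also near-optimal among all orthonormal transforms. Its basis search has a cost that is independent of the tensor dimensions but exponential in the number of retained slices and the sketch size.

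## 1 Introduction

Many third-order tensors, such as videos and hyperspectral images, have strongly correlated frontal slices. The oriented singular value decomposition (O-SVD) of Zeng and Ng [19] exploits this by transforming the third mode with the left singular vectors of the mode-3 unfolding and factorizing each resulting slice. It is closely related to the tensor-train rank-1 decomposition [2] and to transform-based tensor SVDs [10, 11]. For a fixed orthonormal transform, slicewise truncation is optimal [10, 11]. Newman and Keegan [15] search for a good transform by Riemannian optimization.

The randomized SVD [8, 9], whose sharp worst-case analysis is due to Epperly and Webber [7], has been extended to the T-SVD [20] and to the Tucker format [13]. Ding, Wei and Xie [6] introduced the truncated O-SVD (TO-SVD) and its randomized version, the RO-SVD. Their main theorem [6, Theorem 4.2] bounds the expected error by a sum of two matrix bounds, one for each stage. We know of no later improvement. Its proof, however, uses the singular values of the exact slices in place of those of the computed slices. A computed slice is a linear combination of exact slices and can have much higher rank. Bounds on the error of the sketched subspace do not detect this effect.

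We show that the theorem is false as stated (Theorem 5.1) and prove two results in its place. Theorem 4.1 treats the RO-SVD itself. Its bound is smaller than the stated one under an explicit condition, and its dependence on the gaps is sharp (Theorem 5.2). Theorem 4.2 removes the gap assumption by changing the basis within the sketch. It also compares the error with the best approximation over all transforms, a guarantee that even the deterministic TO-SVD lacks.

The analysis uses an inequality for individual Ritz vectors. The estimates of Saad [17], Knyazev [12] and Nakatsukasa [14] involve distances to computed Ritz values. Ours needs only the exact gaps, is linear in their inverse, and has a constant independent of the number of vectors. For Theorem 4.2 we borrow from Song, Woodruff and Zhong [18] the strategy of sketching to a small core and then solving a polynomial system. Their running times are exponential in the target rank, whereas ours is polynomial in the slice ranks.

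Section 2 fixes notation. Section 3 studies the O-SVD with an inexact transform. Section 4 contains the two error bounds and the costs. Section 5 gives the counterexample and the lower bound, and Section 6 concludes.

## 2 Preliminaries

All arrays are real. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The singular values of a matrix $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, padded with zeros, and $[M]_r$ is a best approximation of rank at most $r$. The mode-$n$ unfolding and product are denoted by $A_{(n)}$ and $\times_n$. A *frame* is a matrix with $k$ orthonormal columns. We freely use the Eckart–Young theorem, Ky Fan's maximum principle and Mirsky's inequality $\|s(M)-s(M')\|\le\|M-M'\|$.

**Definition 2.1 (Slice along a vector).** For $\mathcal A\in\mathbb R^{I_1\times I_2\times I_3}$ and $x\in\mathbb R^{I_3}$, let $\mathcal A(x)=\sum_h x_h\,\mathcal A(:,:,h)$. For a matrix $L$, let $L\circ x$ be the tensor with frontal slices $x_hL$.

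**Definition 2.2 (Oriented approximation).** Fix positive integers $k\le I_3$ and $r_1,\dots,r_k$. An oriented approximation is a tensor $\sum_{i\le k}L_i\circ x_i$, where $X=[x_1,\dots,x_k]$ is a frame and $\operatorname{rank}L_i\le r_i$.

By orthogonality,
$$\Big\|\mathcal A-\sum_iL_i\circ x_i\Big\|^2=\|\mathcal A\|^2-\sum_i\|\mathcal A(x_i)\|^2+\sum_i\|\mathcal A(x_i)-L_i\|^2. \tag{2.1}$$
Hence the least error $e(\mathcal A,X)$ for a given frame and the least error overall satisfy
$$e(\mathcal A,X)^2=\|\mathcal A\|^2-\sum_i\big\|[\mathcal A(x_i)]_{r_i}\big\|^2,\qquad \operatorname{opt}(\mathcal A)=\min_Xe(\mathcal A,X).$$

We work in exact arithmetic and count the extraction of a real root of a univariate polynomial as one operation. The following result is needed only for the cost estimate in Section 4.4.

**Theorem 2.1 ([16], [1, Chapters 13–14]).** *Let $\mathcal F\subset\mathbb R^v\times\mathbb R$ be defined by a Boolean function of the signs of $s$ polynomials of degree at most $d$, where $d\ge2$. With $(sd)^{O(v)}$ operations and calls to the Boolean function, one can compute the projection of $\mathcal F$ on the last coordinate, and a point of $\mathcal F$ above any given point of that projection.*

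## 3 O-SVD

### 3.1 TO-SVD

Write $A=A_{(3)}$ and $\sigma_i=s_i(A)$, and let $u_1,\dots,u_{I_3}$ be an orthonormal basis of left singular vectors of $A$. We assume throughout that $\sigma_k>0$. The O-SVD is $\mathcal A=\sum_iH_i\circ u_i$, together with an SVD of each slice $H_i=\mathcal A(u_i)$. The slices are mutually orthogonal, and $\|H_i\|=\sigma_i$.

The TO-SVD is $\sum_{i\le k}[H_i]_{r_i}\circ u_i$. Its squared error is $T^2+D^2$ [6, Theorem 3.3], where
$$T^2=\sum_{i>k}\sigma_i^2,\qquad D_i=\|H_i-[H_i]_{r_i}\|,\qquad D^2=\sum_{i\le k}D_i^2.$$

**Remark 3.1.** The TO-SVD is not within any constant factor of optimal. Take $I_3=k=2$, $r_1=r_2=1$ and frontal slices $aa^T$ and $bb^T$, with unit vectors satisfying $0<a^Tb<1$. Then $\operatorname{opt}(\mathcal A)=0$. But the O-SVD slices $(aa^T\pm bb^T)/\sqrt2$ have rank two, so $D>0$.

### 3.2 Inexact O-SVD and its Error Analysis

Let $J_j=I-2u_ju_j^T$. We call a random frame $X$ *sign-invariant* if $J_jx_ix_i^TJ_j$ has the same law as $x_ix_i^T$ for all $i$ and $j$. For such frames, the first-order effect of the error in $X$ vanishes in expectation.

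**Lemma 3.1.** *If $X$ is sign-invariant, then*
$$\mathbb E\,e(\mathcal A,X)^2\le T^2+D^2+\mathbb E\sum_{i\le k}\sigma_i^2\big(1-(u_i^Tx_i)^2\big).$$

*Proof.* Put $c_{ji}=u_j^Tx_i$, so that $\mathcal A(x_i)=\sum_jc_{ji}H_j$. Sign invariance gives $\mathbb E\,c_{ji}c_{j'i}=0$ for $j\ne j'$. Let $\Pi_i$ be the orthogonal projector onto the range of $[H_i]_{r_i}$. Then
$$\mathbb E\|[\mathcal A(x_i)]_{r_i}\|^2\ge\mathbb E\|\Pi_i\mathcal A(x_i)\|^2=\sum_j\mathbb E c_{ji}^2\,\|\Pi_iH_j\|^2\ge(\sigma_i^2-D_i^2)\,\mathbb E c_{ii}^2.$$
Sum over $i$ and use $c_{ii}^2\le1$. ∎

The next theorem controls the last term in Lemma 3.1 when the frame is extracted from an arbitrary subspace. Inverting a commutator by an entrywise multiplier, as we do in Part II, is a classical device; see [3].

**Theorem 3.1.** *Suppose that $\gamma>0$ and $\sigma_i\ge e^{\gamma}\sigma_{i+1}$ for $i\le m$. Let $P$ be an orthogonal projector with $\operatorname{rank}(PA)\ge m$, and let $\hat u_1,\dots,\hat u_m$ be leading left singular vectors of $PA$. Then*
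$$\sum_{i\le m}\sigma_i^2\big(1-(u_i^T\hat u_i)^2\big)\le\Big(1+\frac2\gamma\Big)W,\qquad W=\sum_{i\le m}\sigma_i^2\|(I-P)u_i\|^2.$$

*Proof.* Put $\theta_j=s_j(PA)^2\in(0,\sigma_j^2]$ and $c_{ij}=u_i^T\hat u_j$. Ky Fan's principle, applied to $PA$ with the leading right singular vectors of $A$, gives
$$\delta:=\sum_{j\le m}(\sigma_j^2-\theta_j)\le W. \tag{3.1}$$
With $\omega_i=1-\sum_{j\le m}c_{ij}^2\in[0,1]$, the quantity to be bounded is
$$\sum_{i\le m}\sigma_i^2\omega_i+\sum_{i\ne j\le m}\sigma_i^2c_{ij}^2.$$

**Part I.** We have $\sum_{j\le m}\theta_j=\sum_i\sigma_i^2(1-\omega_i)$ and $\sum_{i>m}(1-\omega_i)=\sum_{i\le m}\omega_i$. Therefore
$$\delta\ge\sum_{i\le m}(\sigma_i^2-\sigma_{m+1}^2)\omega_i\ge(1-e^{-2\gamma})\sum_{i\le m}\sigma_i^2\omega_i.$$
Since $1/(1-e^{-x})\le1+1/x$, the first sum is at most $(1+\frac1{2\gamma})W$.

**Part II.** The residuals $\rho_j=AA^T\hat u_j-\theta_j\hat u_j$ satisfy $P\rho_j=0$. The vectors $\hat v_j=A^T\hat u_j/\sqrt{\theta_j}$ are orthonormal, and $\|A\hat v_j\|^2=\theta_j+\|\rho_j\|^2/\theta_j$. Ky Fan's principle thus yields
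$$\sum_{j\le m}\frac{\|\rho_j\|^2}{\sigma_j^2}\le\sum_{j\le m}\frac{\|\rho_j\|^2}{\theta_j}\le\delta\le W.$$
Consider the $m\times m$ matrix $N$ with entries
$$N_{ij}=\big(\sigma_i(I-P)u_i\big)^T\frac{\rho_j}{\sigma_j}=\frac{\sigma_i}{\sigma_j}(\sigma_i^2-\theta_j)c_{ij}.$$
It is a product of two matrices of Frobenius norm at most $\sqrt W$, so $\|N\|_*\le W$.

Set $\mu_{ii}=0$ and $\mu_{ij}=\sigma_i\sigma_j/(\sigma_i^2-\sigma_j^2)$ for $i\ne j$, and let $Z_{ij}=\mu_{ij}c_{ij}$. For $i\ne j$,
$$|\mu_{ij}|=\frac1{2\sinh|\log(\sigma_i/\sigma_j)|}\le\frac1{2\gamma|i-j|}.$$
For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality gives
$$|x^TZy|^2\le\sum_{i,j}x_i^2\mu_{ij}^2\cdot\sum_{i,j}c_{ij}^2y_j^2\le\frac{\pi^2}{12\gamma^2}.$$
Hence $\langle Z,N\rangle\le\|Z\|_2\|N\|_*\le\pi W/(2\sqrt3\,\gamma)$. On the other hand,
$$\langle Z,N\rangle=\sum_{i\ne j}\sigma_i^2c_{ij}^2+\sum_j(\sigma_j^2-\theta_j)\sum_{i\ne j}\frac{\sigma_i^2}{\sigma_i^2-\sigma_j^2}\,c_{ij}^2.$$
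Each fraction is at least $-1/(e^{2\gamma}-1)\ge-1/(2\gamma)$, so the last term is at least $-\delta/(2\gamma)$. Thus
$$\sum_{i\ne j}\sigma_i^2c_{ij}^2\le\frac{1+\pi/\sqrt3}{2\gamma}\,W.$$
Adding Part I and using $2+\pi/\sqrt3<4$ completes the proof. ∎

## 4 Randomized O-SVD

### 4.1 Randomized SVD

Given a matrix $M$ and integers $r\ge1$, $p\ge2$ and $q\ge0$, draw a standard Gaussian matrix $\Omega$ with $r+p$ columns. Let $Q$ be an orthonormal basis of the range of $Y=(MM^T)^qM\Omega$, and let $P=QQ^T$. The randomized SVD returns $\operatorname{rsvd}(M,r,p,q)=[PM]_r$. If singular values of $PM$ coincide, we take a uniformly random basis of the corresponding singular subspace.

In this subsection only, $s_j$ and $u_j$ denote the singular values and left singular vectors of $M$. We can write $Y=\sum_js_j^{2q+1}u_jg_j^T$ with independent standard Gaussian vectors $g_j$. Changing the sign of $g_j$ replaces $Y$ by $J_jY$, and $J_j$ commutes with $MM^T$. Consequently $\mathbb EP$ is diagonal in the basis $(u_j)$, and the leading left singular vectors of $PM$ are sign-invariant.

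The next lemma collects estimates of a known type [4, 5, 8, 9]. We prove them in the form that we need.

**Lemma 4.1.** *Let $w_i=\mathbb E\|(I-P)u_i\|^2$ and $\nu=\frac1{p-1}\sum_{j>r}s_j^2$. Then*

1. *$w_i\le\frac1{p-1}\sum_{j>r}(s_j/s_i)^{4q+2}$ if $i\le r$ and $s_i>0$;*
2. *$w_i\le(\nu/s_i^2)^{2q+1}$ whenever $s_i>0$;*
3. *$\mathbb E\,M^T(I-P)M\preceq\nu I$.*

*Proof.* (1) Let $G_1$ have rows $g_1^T,\dots,g_r^T$. The range of $Y$ contains
$$s_i^{-2q-1}YG_1^\dagger e_i=u_i+f_i,\qquad f_i=\sum_{j>r}(s_j/s_i)^{2q+1}\,(g_j^TG_1^\dagger e_i)\,u_j. \tag{4.1}$$
The inverse Wishart mean is $\mathbb E(G_1G_1^T)^{-1}=I/(p-1)$; see [9, Appendix A]. So $\mathbb E\|f_i\|^2$ equals the asserted bound.

(2) For $0\le h\le p-2$, let $\nu_h=\frac1{p-1-h}\sum_{j>r+h}s_j^2$. Choose the least $h$ with $s_{r+h+1}^2\le\nu_h$. It exists because the inequality holds at $h=p-2$. At every earlier index $h'$ we have $s_{r+h'+1}^2>\nu_{h'}$, which implies $\nu_{h'+1}<\nu_{h'}$. Hence $\nu_h\le\nu$. For $i\le r+h$, apply (1) with $(r+h,p-h)$ in place of $(r,p)$ to get $w_i\le(\nu_h/s_i^2)^{2q+1}$. For $i>r+h$, we have $s_i^2\le\nu$ and there is nothing to prove.

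(3) Since $\mathbb EP$ is diagonal, the nonzero eigenvalues of this matrix are among the numbers $s_i^2w_i$. By (2), $w_i\le\min\{1,(\nu/s_i^2)^{2q+1}\}\le\nu/s_i^2$. ∎

The second stage of the RO-SVD acts on perturbed slices, so we need an error bound that is stable under perturbation. Define
$$b=\Big(\frac1{p-1}\sum_{h>r}s_h^{4q+2}\Big)^{1/2},\qquad \psi_j=\min\{s_j,\ b\,s_j^{-2q}\},\qquad \Psi(M)=\Big(\sum_{j\le r}\psi_j^2\Big)^{1/2},$$
with $\psi_j=0$ if $s_j=0$. Clearly $\Psi(cM)=|c|\Psi(M)$. With the convention $0/0=0$,
$$\Psi(M)^2\le\frac r{p-1}\Big(\frac{s_{r+1}}{s_r}\Big)^{4q}\|M-[M]_r\|^2. \tag{4.2}$$

**Lemma 4.2.** *For matrices $M$ and $M'$ of the same size,*
$$\mathbb E\|M-\operatorname{rsvd}(M,r,p,q)\|^2\le\|M-[M]_r\|^2+\Psi(M)^2,$$
$$|\Psi(M)-\Psi(M')|\le(2q+1)\Big(1+\frac r{p-1}\Big)^{1/2}\|M-M'\|.$$

*Proof.* The squared error is $\|M\|^2-\sum_{j\le r}s_j(PM)^2$. By Ky Fan's principle, as in (3.1), its mean exceeds $\|M-[M]_r\|^2$ by at most $\sum_{j\le r}s_j^2w_j$. Lemma 4.1(1) and $w_j\le1$ give $s_j^2w_j\le\psi_j^2$.

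For the second claim we may assume, by continuity, that $M$ and $M'$ have full rank, and that this rank exceeds $r$, since otherwise $\Psi=0$. Join their vectors of singular values by a segment $s(t)$. Its entries remain positive and ordered. For $j\le r$, the Cauchy–Schwarz inequality gives
$$|\dot b|\le(2q+1)(p-1)^{-1/2}s_j^{2q}\|\dot s_{>r}\|.$$
Where $\psi_j=bs_j^{-2q}\le s_j$, we also have $2qbs_j^{-2q-1}\le2q$. Thus, whichever term attains the minimum,
$$|\dot\psi_j|\le(2q+1)\big(|\dot s_j|+(p-1)^{-1/2}\|\dot s_{>r}\|\big)$$
for almost every $t$. It follows that $\|\dot\psi\|\le(2q+1)(1+r/(p-1))^{1/2}\|\dot s\|$. Integrate and apply Mirsky's inequality. ∎

### 4.2 RO-SVD and its Error Analysis

We restate [6, Algorithm 3]. The parameters $k_1$, $k_{2i}$ and $q_0$ of that paper are our $k$, $r_i$ and $q$.

> **Algorithm 1 (RO-SVD).**
> 1. Compute $\operatorname{rsvd}(A,k,p,q)$, with left singular vectors $\hat U=[\hat u_1,\dots,\hat u_k]$.
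> 2. For each $i\le k$, set $\hat H_i=\mathcal A(\hat u_i)$ and compute $\hat L_i=\operatorname{rsvd}(\hat H_i,r_i,p,q_i)$ with a fresh Gaussian matrix.
> 3. Return $\hat{\mathcal A}=\sum_i\hat L_i\circ\hat u_i$.

Set
$$\beta=\frac k{p-1},\qquad\tau=\frac{\sigma_{k+1}}{\sigma_k},\qquad\tau_i=\frac{s_{r_i+1}(H_i)}{s_{r_i}(H_i)},\qquad\Delta^2=\sum_{i\le k}\frac{r_i}{p-1}\tau_i^{4q_i}D_i^2.$$
In this notation, [6, Theorem 4.2] asserts that
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|\le(1+\beta\tau^{4q})^{1/2}\,T+(D^2+\Delta^2)^{1/2}. \tag{4.3}$$
The printed statement also includes $s_{r_i}(H_i)^2$ in $D_i^2$, although its proof does not. Section 5.1 refutes both versions. The following theorem replaces them.

**Theorem 4.1.** *Suppose that $\gamma>0$ and $\sigma_i\ge e^\gamma\sigma_{i+1}$ for $i\le k$. Put*
$$\kappa=1+\frac2\gamma,\qquad\eta=\beta\min\big\{\kappa\tau^{4q},\ \kappa^{1/(2q+1)}\big\},\qquad\Lambda=\max_{i\le k}\,(2q_i+1)\Big(1+\frac{r_i}{p-1}\Big)^{1/2}.$$
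*Then Algorithm 1 satisfies*
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le(1+\eta)T^2+D^2+\big(\Delta+\Lambda\sqrt\eta\,T\big)^2. \tag{4.4}$$
*If the slices $\hat H_i$ are truncated by exact SVDs, the last term disappears:*
$$\mathbb E\,e(\mathcal A,\hat U)^2\le(1+\eta)T^2+D^2. \tag{4.5}$$

*Proof.* Let $c_i=u_i^T\hat u_i$ and $S=\sum_{i\le k}\sigma_i^2(1-c_i^2)$. We treat the two stages in turn.

**Part I.** Use Lemma 4.1 with $M=A$ and $r=k$, so that $k\nu=\beta T^2$. Almost surely $PA$ has rank at least $k$. For every $0\le m\le k$, Theorem 3.1 gives
$$\mathbb ES\le\kappa\sum_{i\le m}\sigma_i^2w_i+\sum_{m<i\le k}\sigma_i^2. \tag{4.6}$$
First take $m=k$. Lemma 4.1(1) gives $\sigma_i^2w_i\le\tau^{4q}\nu$, so $\mathbb ES\le\beta\kappa\tau^{4q}T^2$.

Next put $\zeta=\kappa^{1/(2q+1)}\nu$, and let $m$ be the number of indices $i\le k$ with $\sigma_i^2>\zeta$. For $i\le m$, Lemma 4.1(2) gives
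$$\kappa\sigma_i^2w_i\le\sigma_i^2(\zeta/\sigma_i^2)^{2q+1}\le\zeta.$$
The remaining terms of (4.6) are at most $\zeta$ by the choice of $m$. Thus $\mathbb ES\le k\zeta=\beta\kappa^{1/(2q+1)}T^2$.

Together these estimates give $\mathbb ES\le\eta T^2$. Since $\hat U$ is sign-invariant, Lemma 3.1 proves (4.5).

**Part II.** Let $\Psi_i$ be the function $\Psi$ with parameters $(r_i,p,q_i)$. Conditioning on the first stage and using (2.1) and Lemma 4.2, we obtain
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le\mathbb E\,e(\mathcal A,\hat U)^2+\mathbb E\sum_i\Psi_i(\hat H_i)^2.$$
We have $\|\hat H_i\|=s_i(PA)\le\sigma_i$ and $\langle\hat H_i,H_i\rangle=c_i\sigma_i^2$. Hence $\|\hat H_i-c_iH_i\|^2\le\sigma_i^2(1-c_i^2)$. By homogeneity and Lemma 4.2,
$$\Psi_i(\hat H_i)\le\Psi_i(H_i)+\Lambda\sigma_i(1-c_i^2)^{1/2}.$$
Minkowski's inequality and (4.2) now give
$$\Big(\mathbb E\sum_i\Psi_i(\hat H_i)^2\Big)^{1/2}\le\Delta+\Lambda(\mathbb ES)^{1/2}\le\Delta+\Lambda\sqrt\eta\,T.$$
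This proves (4.4). ∎

**Remark 4.1.** The square of the right side of (4.3) contains a cross term of at least $2T(D^2+\Delta^2)^{1/2}$. Suppose that $TD>0$ and $(1+\Lambda^2)\eta\le\min\{1/4,D/T\}$, which holds for all large $q$. Then the right side of (4.4) is at most $T^2+D^2+\Delta^2+T(D+\Delta)$, so (4.4) is strictly stronger than (4.3). If $q\to\infty$ and $\Delta\to0$, our bound tends to the exact squared TO-SVD error $T^2+D^2$, while the square of (4.3) tends to $(T+D)^2$.

**Remark 4.2.** If $2q+1\ge\log\kappa$, then $\eta\le e\beta$. So logarithmically many power iterations remove the effect of small gaps, even when $\tau$ is close to one.

### 4.3 Rotated RO-SVD and its Error Analysis

The factor $\kappa$ comes from using singular vectors as the frame. We now keep the first sketch unchanged and search it for a better frame, after compressing the other two modes. Fix $0<\varepsilon\le1$ and put
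$$\ell=k+p,\qquad R=\sum_ir_i,\qquad p'=1+\lceil4R/\varepsilon\rceil,\qquad m=R+p'.$$

> **Algorithm 2 (Rotated RO-SVD).**
> 1. Compute the basis $Q$ used in $\operatorname{rsvd}(A,k,p,q)$, and set $\mathcal B=\mathcal A\times_3Q^T$.
> 2. Compute the basis $Q_1$ used in $\operatorname{rsvd}(B_{(1)},R,p',0)$, and set $\mathcal B'=\mathcal B\times_1Q_1^T$.
> 3. Compute the basis $Q_2$ used in $\operatorname{rsvd}(B'_{(2)},R,p',0)$, and set $\mathcal C=\mathcal B'\times_2Q_2^T$.
> 4. Find a frame $Z$ with $e(\mathcal C,Z)^2\le(1+\varepsilon/4)\operatorname{opt}(\mathcal C)^2$.
> 5. Return $\tilde{\mathcal A}=\sum_i\big(Q_1[\mathcal C(z_i)]_{r_i}Q_2^T\big)\circ(Qz_i)$.

The three Gaussian matrices are independent. The core $\mathcal C$ has size at most $m\times m\times\ell$, and Lemma 4.3 below implements Step 4. The output has the same format and ranks as that of Algorithm 1.

**Theorem 4.2.** *With no assumption on gaps, Algorithm 2 satisfies*
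$$\mathbb E\|\mathcal A-\tilde{\mathcal A}\|^2\le(1+\varepsilon)\min\Big\{(1+\beta\tau^{4q})T^2+D^2,\ \ \big(1+\sqrt\beta+2\beta\big)\operatorname{opt}(\mathcal A)^2\Big\}.$$

The first term in the minimum is the square of the bound (4.3) with both the cross term and $\Delta$ removed. The second has no counterpart for the TO-SVD, by Remark 3.1.

*Proof.* For $\mathcal X\in\{\mathcal B,\mathcal B',\mathcal C\}$, define
$$\Phi(\mathcal X)=\|\mathcal A\|^2-\max_Z\sum_i\|[\mathcal X(z_i)]_{r_i}\|^2=\|\mathcal A\|^2-\|\mathcal X\|^2+\operatorname{opt}(\mathcal X)^2.$$
In particular, $\Phi(\mathcal B)=\min_Ze(\mathcal A,QZ)^2$. Part I shows that Steps 2–5 lose at most a factor $1+\varepsilon$ against $\Phi(\mathcal B)$. Parts II and III bound $\mathbb E\Phi(\mathcal B)$ in two ways.

**Part I.** By orthogonality and Step 4,
$$\|\mathcal A-\tilde{\mathcal A}\|^2=\|\mathcal A\|^2-\|\mathcal C\|^2+e(\mathcal C,Z)^2\le(1+\varepsilon/4)\Phi(\mathcal C).$$
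Condition on $\mathcal B$, and let $Z^*$ be an optimal frame for it. Let $y_{ij}$, $j\le r_i$, be the right singular vectors of $[\mathcal B(z_i^*)]_{r_i}$. Then
$$\|[\mathcal B'(z_i^*)]_{r_i}\|^2\ge\sum_j\|Q_1^T\mathcal B(z_i^*)y_{ij}\|^2=\|[\mathcal B(z_i^*)]_{r_i}\|^2-\sum_j\|(I-Q_1Q_1^T)\mathcal B(z_i^*)y_{ij}\|^2.$$
Each vector $\mathcal B(z_i^*)y_{ij}$ is the image under $B_{(1)}$ of a unit vector, namely a Kronecker product of $z_i^*$ and $y_{ij}$. There are at most $R$ such vectors. Every oriented approximation has mode-1 rank at most $R$, so $\sum_{j>R}s_j(B_{(1)})^2\le\operatorname{opt}(\mathcal B)^2$. Lemma 4.1(3) therefore gives
$$\mathbb E[\Phi(\mathcal B')\mid\mathcal B]\le\Phi(\mathcal B)+\frac R{p'-1}\operatorname{opt}(\mathcal B)^2\le(1+\varepsilon/4)\Phi(\mathcal B).$$
The same argument applies to Step 3. Since $(1+\varepsilon/4)^3\le1+\varepsilon$, we get $\mathbb E\|\mathcal A-\tilde{\mathcal A}\|^2\le(1+\varepsilon)\mathbb E\Phi(\mathcal B)$.

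**Part II.** Take $f_1,\dots,f_k$ from (4.1) with $M=A$. Put $F=[f_1,\dots,f_k]$ and $U_k=[u_1,\dots,u_k]$. Since $U_k^TF=0$,
$$X=(U_k+F)(I+F^TF)^{-1/2}$$
is a frame in the range of $Q$. Changing the sign of $g_j$ replaces $U_k+F$ by $J_j(U_k+F)$, with the sign of column $j$ also reversed if $j\le k$. The frame $X$ transforms in the same way, so it is sign-invariant. By Jensen's inequality,
$$u_i^Tx_i=e_i^T(I+F^TF)^{-1/2}e_i\ge(1+\|f_i\|^2)^{-1/2}.$$
Thus $1-(u_i^Tx_i)^2\le\|f_i\|^2$. Lemma 3.1 and $\sigma_i^2\,\mathbb E\|f_i\|^2\le\tau^{4q}T^2/(p-1)$ give
$$\mathbb E\Phi(\mathcal B)\le(1+\beta\tau^{4q})T^2+D^2.$$

**Part III.** Write $\operatorname{opt}=\operatorname{opt}(\mathcal A)$. Let $XL^T$ be the mode-3 unfolding of a best oriented approximation, and let $E=A-XL^T$. For every frame $X'$,
$$\|A-X'L^T\|^2=\|A\|^2+\|L\|^2-2\operatorname{tr}(X'^TAL).$$
We may therefore take $X$ to be a polar factor of $AL$, so that $AL=XK$ with $K\succeq0$. Put $P=QQ^T$. Over frames $X'$ in the range of $Q$, the maximum of the trace is $\|PAL\|_*\ge\operatorname{tr}(X^TPAL)$. If $(\lambda_h,y_h)$, $h\le k$, are orthonormal eigenpairs of $K$, it follows that
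$$\mathbb E\Phi(\mathcal B)\le\operatorname{opt}^2+2\sum_ht_h,\qquad t_h=\lambda_h\,\mathbb E\|(I-P)Xy_h\|^2.$$

Let $b_h=\|Ly_h\|$, $a_h=\|E^TXy_h\|$ and $\nu=T^2/(p-1)$. We claim that $t_h\le\nu+\sqrt\nu\,a_h$. This is clear if $\lambda_h=0$. Otherwise $Xy_h=ALy_h/\lambda_h$, and Lemma 4.1(3) gives
$$t_h\le\min\{\lambda_h,\ \nu b_h^2/\lambda_h\}\le\sqrt\nu\,b_h.$$
This proves the claim when $b_h\le a_h+\sqrt\nu$. When $b_h>a_h+\sqrt\nu$, we use
$$\lambda_h=b_h^2+y_h^TX^TELy_h\ge b_h(b_h-a_h)$$
to get $t_h\le\nu+\nu a_h/(b_h-a_h)\le\nu+\sqrt\nu\,a_h$.

Finally, $\sum_ha_h^2=\|X^TE\|^2=\operatorname{opt}^2-\|(I-XX^T)A\|^2\le\operatorname{opt}^2-T^2$. Hence
$$\mathbb E\Phi(\mathcal B)\le\operatorname{opt}^2+2\beta T^2+2\sqrt\beta\,T(\operatorname{opt}^2-T^2)^{1/2}\le(1+2\beta+\sqrt\beta)\operatorname{opt}^2.\qquad∎$$

### 4.4 Computational Complexity and Memory Cost

**Lemma 4.3.** *Step 4 of Algorithm 2 can be carried out in $(2R/\varepsilon)^{O(k\ell)}$ operations.*

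*Proof.* On frames, $e(\mathcal C,Z)^2$ is a sum of at most $N=km$ nonnegative continuous functions $\varphi_\alpha(Z)$. One is the polynomial $\|\mathcal C\|^2-\sum_i\|\mathcal C(z_i)\|^2$. The others are the numbers $s_j(\mathcal C(z_i))^2$ with $j>r_i$.

Let $n_0=\lceil4N/\varepsilon\rceil$. Let $\mathcal F$ consist of the pairs $(Z,t)$, with $Z$ a frame and $t\ge0$, for which there are integers $h_\alpha\ge0$ satisfying
$$\sum_\alpha h_\alpha\le n_0+N\qquad\text{and}\qquad\varphi_\alpha(Z)\le h_\alpha t\ \text{ for all }\alpha.$$
This set is closed and the frames form a compact set, so $t$ attains its minimum on $\mathcal F$. Rounding up shows that $\mathcal F$ contains $(Z^*,\operatorname{opt}(\mathcal C)^2/n_0)$ for an optimal frame $Z^*$. Every point of $\mathcal F$ satisfies $e(\mathcal C,Z)^2\le(n_0+N)t$. A point with least $t$ therefore meets the requirement of Step 4.

Membership in $\mathcal F$ is decided in polynomial time from the truth values of the inequalities $\varphi_\alpha(Z)\le ht$ for $0\le h\le n_0+N$, together with $Z^TZ=I$ and $t\ge0$. Now $s_j(\mathcal C(z_i))^2\le ht$ holds exactly when $\mathcal C(z_i)\mathcal C(z_i)^T-htI$ has fewer than $j$ positive eigenvalues. Descartes' rule of signs is exact for real-rooted polynomials, so this is determined by the signs of the coefficients of the characteristic polynomial.

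Thus $\mathcal F$ is described by $O(km(n_0+N))$ polynomials of degree at most $2m$ in at most $k\ell+1$ variables. They can be expanded by interpolation within the stated cost. Since $k\le R$ and $m=O(R/\varepsilon)$, Theorem 2.1 finishes the proof. ∎

Table 1 lists the costs for dense tensors when the sketch sizes do not exceed the dimensions. All three outputs need $R(I_1+I_2+1)+kI_3$ numbers of storage. Algorithms 1 and 2 make the same $2q+2$ passes over $\mathcal A$. For fixed $k$ and $p$, the cost of Algorithm 2 is polynomial in $R$ and $1/\varepsilon$. Its last term nevertheless makes it a theoretical method rather than a practical one.

**Table 1.** Computational cost.

| Algorithm | Operations |
|---|---|
| TO-SVD [6] | $O(I_1I_2I_3^2+kI_1I_2^2)$ |
| RO-SVD | $O\big((q+1)\ell I_1I_2I_3+\sum_i(q_i+1)(r_i+p)I_1I_2\big)$ |
| Rotated RO-SVD | $O\big((q+1)\ell I_1I_2I_3+\ell RI_1I_2/\varepsilon\big)+(2R/\varepsilon)^{O(k\ell)}$ |

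## 5 Examples

### 5.1 Two Close Singular Values

**Theorem 5.1.** *Fix $p\ge2$ and any iteration counts, and let $k=2$ and $r_1=r_2=3$. There are tensors with $\sigma_1>\sigma_2>\sigma_3$ for which the right side of (4.3), in either version, is arbitrarily small, while $\mathbb E\|\mathcal A-\hat{\mathcal A}\|>1/5$.*

*Proof.* Let $0<t<1$, $0\le\delta\le1$ and $I_3=p+3$. Set
$$\sigma_1=1+\delta,\qquad\sigma_2=1,\qquad\sigma_3=\dots=\sigma_{p+3}=t.$$
Let the $h$th frontal slice be block diagonal with $I_3$ blocks of size $3\times3$. Its $h$th block is $\sigma_h\operatorname{diag}(1,1,t)/\sqrt{2+t^2}$, and the others are zero. Then $u_h=e_h$, $T=t\sqrt{p+1}$, $D=0$, $\tau_i=0$ and $s_3(H_i)=O(t)$. Both versions of the right side of (4.3) are $O(t)$, uniformly in $\delta$.

First let $\delta=0$. The range of $Q$ is a hyperplane whose law is invariant under rotations of $\operatorname{span}(e_1,e_2)$. Almost surely it meets that plane in a line. Hence the largest singular value of $PA$ is simple, and $\hat u_1=e_1\cos\phi+e_2\sin\phi$ with $\phi$ uniform. The slice $\hat H_1$ has each of $|\cos\phi|/\sqrt{2+t^2}$ and $|\sin\phi|/\sqrt{2+t^2}$ at least twice among its singular values. So
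$$\mathbb E\,s_4(\hat H_1)\ge\frac{\mathbb E\min\{|\cos\phi|,|\sin\phi|\}}{\sqrt3}=\frac{4-2\sqrt2}{\pi\sqrt3}>\frac15.$$
For almost every $\Omega$, the value $s_4(\hat H_1)$ is continuous in $\delta$ at zero. By Fatou's lemma, $\mathbb E\,s_4(\hat H_1)>1/5$ for all sufficiently small $\delta>0$. By (2.1), the error is at least $s_4(\hat H_1)$. ∎

### 5.2 Sharpness

The next result shows that both terms in the definition of $\eta$ have the right order for small gaps. It applies to the RO-SVD with any second stage, since the error is at least $e(\mathcal A,\hat U)$.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Fix $k\ge2$, $p\ge2$, $q\ge0$ and $r_1=\dots=r_k=1$. For all $0<\gamma\le\gamma_0(k,p,q)$ and all $0<\tau_0\le1$, there is a tensor that satisfies the hypothesis of Theorem 4.1, has $\tau\le\tau_0$ and $D=0<T$, and obeys*
$$\mathbb E\,e(\mathcal A,\hat U)^2\ge\Big(1+\frac{c}{\sqrt p}\,\beta\min\big\{\kappa\tau_0^{4q},\ \kappa^{1/(2q+1)}\big\}\Big)T^2.$$

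*Proof.* Limits are taken as $\gamma\to0$ with $k,p,q$ fixed, uniformly in $\tau_0$. The symbols $O_P$ and $o_P$ denote bounds in probability.

**Part I: the tensor.** Put $\rho=\min\{\tau_0^2,\kappa^{-1/(2q+1)}\}$. Then $\rho\to0$, and the minimum in the statement is $\kappa\rho^{2q}$. For an absolute constant $C\ge1$ chosen below, let
$$d=\Big\lceil\frac{Cp^{3/2}}{\kappa\rho^{2q+1}}\Big\rceil\ge p,\qquad a=d\rho^{2q+1}.$$
For $\gamma\le1$ we have $Cp^{3/2}\gamma/3\le a\le2Cp^{3/2}/\kappa=O(\gamma)$.

Take the diagonal tensor with diagonal entries $\sigma_1,\dots,\sigma_{k+p+d}$, as follows. The last $p+d$ entries equal $\sqrt\rho$, and $\sigma_k=1$. For $i<k$, $\log(\sigma_i/\sigma_{i+1})$ equals $\gamma$ if $i$ is odd and $\sqrt\gamma$ if $i$ is even. For small $\gamma$ the hypotheses hold, and $\sigma_1\to1$.

Since $T^2\le2d\rho=2a\rho^{-2q}$, we have $\beta\kappa\rho^{2q}T^2/\sqrt p\le8Ck$. It therefore suffices to show that $\mathbb E\,e(\mathcal A,\hat U)^2-T^2$ is at least an absolute constant times $k$. Every slice $\mathcal A(x)$ is diagonal, so
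$$e(\mathcal A,\hat U)^2-T^2\ge\sum_{j\le k}\big(1-\|\hat u_j\|_\infty^2\big)-k(\sigma_1^2-1). \tag{5.1}$$

**Part II: the computed frame.** Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Split the Gaussian matrix with rows $g_j^T$ into its first $k$ rows $G_1$ and the remaining rows $G_2$. The range of $Q$ is the orthogonal sum of $\{0\}\times G_2(\ker G_1)$ and $\{(x,Fx):x\in\mathbb R^k\}$, where
$$F=\rho^{q+1/2}\,\Pi\,G_2G_1^\dagger\,\Sigma^{-2q-1}$$
and $\Pi$ is the rank-$d$ projector onto the orthogonal complement of $G_2(\ker G_1)$. Given $G_1$, the matrices $\Pi$ and $G_2G_1^\dagger$ are independent. Hence
$$F^TF=a\,\Sigma^{-2q-1}\,\Xi\,\Sigma^{-2q-1},$$
where, given $G_1$, the matrix $d\,\Xi$ is Wishart with $d$ degrees of freedom and covariance $V=(G_1G_1^T)^{-1}$. The law of $\Xi$ is invariant under orthogonal conjugation. Also $\mathbb E\operatorname{tr}\Xi=\beta$, so $\Xi=O_P(1)$.

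The first summand consists of eigenvectors of $AA^T$ with eigenvalue $\rho$. So the $\hat u_j$ are the normalized vectors $(x,Fx)$ for which
$$(\Sigma^2-\rho I)x=(\theta-\rho)(I+F^TF)x,\qquad\theta>\rho.$$
Put $\Gamma=(\Sigma^2-\rho I)/(1-\rho)$, which tends to $I$. Then $\hat u_j=(y,0)+o_P(1)$, where $y$ is a unit eigenvector of
$$K=\Gamma^{-1/2}(I+F^TF)\Gamma^{-1/2}=\Gamma^{-1}+a\,\Xi+o_P(\gamma).$$
The diagonal entries of $\Gamma^{-1}$ differ by $(2+o(1))\gamma$ within each pair $\{1,2\},\{3,4\},\dots$, and by at least $\sqrt\gamma$ otherwise.

**Part III: mixing within a pair.** We treat $\{1,2\}$; the other pairs are identical. The leading $2\times2$ block of $V$ is the inverse Gram matrix of two independent standard Gaussian vectors $g,g'\in\mathbb R^{p+2}$. Hence $|V_{12}|\ge|g^Tg'|/(\|g\|^2\|g'\|^2)$. As $g^Tg'/\|g\|$ is standard normal, Markov's inequality for the two norms shows that $|V_{12}|\ge\frac12(20p)^{-3/2}$ with probability at least $2/5$.

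Given $G_1$, the entry $\Xi_{12}$ equals $V_{12}\chi_d^2/d$ plus a term that is symmetric conditionally on $\chi_d^2$. The Paley–Zygmund inequality gives $\mathbb P(\chi_d^2\ge d/2)\ge1/12$. Thus, for an absolute constant $c_1\in(0,1)$,
$$\mathbb P\big(|\Xi_{12}|\ge c_1p^{-3/2}\big)\ge c_1.$$

Choose $C=18/c_1$. The vector $\xi=a(\Xi_{11}-\Xi_{22},\,2\Xi_{12})$ has a rotation-invariant law. With probability at least $c_1/3$, it satisfies both $\|\xi\|\ge12\gamma$ and $|\xi_1|\le\|\xi\|/2$. Consequently,
$$2|K_{12}|\ge\max\{|K_{11}-K_{22}|,\ \gamma\} \tag{5.2}$$
with probability at least $c_1/3-o(1)$.

Since $K-\Gamma^{-1}=O_P(\gamma)$, Weyl's inequality gives two eigenvalues of $K$ within $O_P(\gamma)$ of $(\Gamma^{-1})_{11}$. For a corresponding unit eigenvector $y$, the eigenvalue equation shows that the coordinates outside the pair are $O_P(\sqrt\gamma)$. Write $(y_1,y_2)$ as a multiple of $(\cos\phi,\sin\phi)$. Taking the inner product of the first two rows of the eigenvalue equation with $(-\sin\phi,\cos\phi)$ gives
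$$2K_{12}\cos2\phi-(K_{11}-K_{22})\sin2\phi=O_P(\gamma^{3/2}).$$
On the event (5.2), this forces $|\cos2\phi|\le|\sin2\phi|+o_P(1)$. Therefore $\|y\|_\infty^2\le\frac12(1+2^{-1/2})+o_P(1)$, and this constant is less than $6/7$.

Each of the $2\lfloor k/2\rfloor\ge2k/3$ paired vectors thus contributes at least $c_1/21-o(1)$ to the expectation of (5.1). The other terms of the sum are nonnegative, and the theorem follows. ∎

## 6 Conclusion

The accuracy of the RO-SVD depends on the gaps among the retained mode-3 singular values, which the bound in [6] omits. Theorem 4.1 accounts for them and removes the cross term between the two stages. Theorem 5.2 shows that, for small gaps, the excess $\eta$ in (4.5) is the true worst case up to a factor $O(\sqrt p)$. Theorem 4.2 shows that the sketch itself is adequate whatever the gaps: it contains a frame that nearly matches both the TO-SVD and the best oriented approximation.

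We have not closed the factor $\sqrt p$, and we do not claim that $\Lambda$ in (4.4) is optimal. It also remains open whether Step 4 of Algorithm 2 can be replaced by a practical procedure with a comparable guarantee.
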